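# On the Number of Iterations of Convergent Tabu Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergent Tabu Search (CTS) moves to an unvisited neighbor when one exists, and otherwise to the neighbor visited least recently. Hanafi (2000) proved that it explores all $n$ solutions of a finite problem whose neighborhood is symmetric and strongly connected. The known general bounds on its running time are of order $2^n$, or exponential in the diameter, and are superpolynomial in $n$ even for zero-one programming. We prove that CTS needs $O(n^{2.42})$ iterations for zero-one vectors with single flips. For permutations with swaps and for tours with 2-opt moves it needs $n^{1+o(1)}$, and this exponent is optimal. Under Hanafi's hypotheses alone, we lower the bound from order $2^n$ to $O(n2^{n/2})$. For vertex expansion at least $h\in[1/n,1]$ we obtain $(2hn)^{4/h}$, which is sharp up to the constant in the exponent when asymmetric neighborhoods are allowed.

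**Key Words:** tabu search, convergence, least recently visited rule, vertex isoperimetry

## 1. Introduction

Let $E$ be a finite set of $n\ge 2$ solutions, and consider the problem

$$(P)\qquad \text{Minimize } c(x) \text{ subject to } x\in E,$$

where any further constraints are included in $c$ as penalties. A neighborhood search passes from a solution $x$ to a member of a prescribed set $N(x)\subseteq E$. Tabu search uses its history to avoid repetitions, but it may reach a solution whose neighbors have all been seen. For this situation Glover (1990) proposed moving to the neighbor whose last visit is oldest. He conjectured that this leads to finiteness for zero-one programs and set membership problems. Hanafi (2000) named the method CTS and proved that it explores $E$ whenever $N$ is symmetric and strongly connected. His theorem gives no estimate of the number $T$ of iterations.

Two general estimates have appeared since. Glover and Hanafi (2002) proved a bound of order $2^n$, without assuming symmetry. They also designed a faster tree search, which uses a different rule. Bonato et al. (2015), who call the CTS walk the robot crawler, gave the bound $n(\Delta+1)^D$ for undirected graphs of maximum degree $\Delta$ and diameter $D$. Davidson and Ganesh (2019) deduced the bound $n^{2+o(1)}$ for random graphs of mean degree above $28\ln n$. In the other direction, Akash et al. (2017) gave undirected graphs on which $T$ is exponential in $n$, following work of Cooper et al. (2011) on the analogous rule for edges.

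These results do not say whether CTS is polynomial in $n$ on the zero-one neighborhood for which it was proposed. We show that it is, and that on two standard permutation neighborhoods it is nearly as fast as enumeration without repetition. Table 1 compares our results with the best earlier bounds known to us. The algorithm is unchanged, and our upper bounds hold for every initial solution and every way of choosing among unvisited neighbors.

*Table 1.* Upper bounds on $T$, where $n=|E|$.

| Neighborhood | From earlier results | This paper |
|---|---|---|
| Symmetric, strongly connected | $O(2^n)$ | $\frac32 n\,2^{n/2}$ |
| Strongly connected | $O(2^n)$ | $O(1.62^n)$ |
| Zero-one vectors, single flips | $n^{\log_2\log_2 n+O(1)}$ | $O(n^{2.42})$ |
| Permutations, swaps; tours, 2-opt | $n^{3+o(1)}$ | $n^{1+o(1)}$ |
| Random graph of mean degree above $28\ln n$ (with high probability) | $n^{2+o(1)}$ | $n^{1+o(1)}$ |

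The main idea concerns a stretch of the trajectory that misses a set $Z$. Such a stretch can be cut in two so that each part misses $Z$ together with a further set half as large as the boundary of $Z$. This turns any vertex-isoperimetric inequality into a bound on $T$.

Section 2 recalls the algorithm and gives a family of slow examples. Section 3 estimates boundaries in the usual neighborhoods. Section 4 bounds the number of iterations and ends with the main theorem.

## 2. Convergent tabu search algorithm

Write $x^k$ for the solution at iteration $k$, and $S^k=\{x^1,\dots,x^k\}$.

**CTS algorithm**

*Step 0*: Take any $x^1\in E$ and put $k=1$.

*Step 1*: If $S^k=E$, put $T=k$ and stop.

*Step 2*: If $N(x^k)\not\subseteq S^k$, let $x^{k+1}$ be any member of $N(x^k)\setminus S^k$. Otherwise let it be the member of $N(x^k)$ whose latest visit is earliest.

*Step 3*: Increase $k$ by one and return to *Step 1*.

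Let $G_N$ be the graph with an arc from $x$ to each member of $N(x)$. Hanafi's hypotheses are the following.

**A1.** $y\in N(x)$ if and only if $x\in N(y)$.

**A2.** $G_N$ is strongly connected.

Under A2 the algorithm never uses a loop, so we assume $x\notin N(x)$. Define the *boundary* of a set $Z\subseteq E$, and the least boundary size, by

$$\partial Z=\{x\notin Z: N(x)\cap Z\ne\emptyset\},\qquad \beta(k)=\min_{|Z|=k}|\partial Z|\quad(1\le k<n).$$

Hypothesis A2 is equivalent to $\beta(k)\ge1$ for all $k$. We say that $N$ has *expansion at least $h$* if $\beta(k)\ge h\min(k,n-k)$ for all $k$.

The following example shows how repetitions accumulate. It is a thickened form of the chain with returns to its origin, a standard source of slow directed examples (see Glover and Hanafi, 2002). Partition $E$ into nonempty classes $U_1,\dots,U_{\ell+1},W_1,\dots,W_\ell$ with $|W_j|=2|U_{j+1}|$, and put $D_j=W_j\cup U_{j+1}$. Let $N(x)=D_j$ for $x\in U_j$, $j\le\ell$, and let $N(x)=U_1$ for all other $x$. Then A2 holds. The search starts in $U_1$ and, among unvisited neighbors, prefers $W_j$ to $U_{j+1}$. Table 2 shows a small case.

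*Table 2.* Trace for $\ell=2$, with $U_j=\{u_j\}$ and $W_j=\{w_j,w_j'\}$.

| Iterations | Solutions |
|---|---|
| 1–7 | $u_1\ w_1\ u_1\ w_1'\ u_1\ u_2\ w_2$ |
| 8–14 | $u_1\ w_1\ u_1\ w_1'\ u_1\ u_2\ w_2'$ |
| 15–21 | $u_1\ w_1\ u_1\ w_1'\ u_1\ u_2\ u_3$ |

**Lemma 1.** *In this example $T\ge3^\ell$. In particular:*

i) *If every $U_j$ is a singleton, then $T\ge 3^{(n-1)/3}$.*

ii) *If $h=1/(6a)$ with $a$ a positive integer, there are arbitrarily large examples with expansion at least $h$ and $T\ge\frac13(2hn)^{1/(4h)}$.*

**Proof:** The set $D_j$ is entered only from $U_j$, and it is the whole neighborhood of each member of $U_j$. Its members are therefore visited in a fixed cyclic order that begins with $W_j$. Hence at most one third of the visits to $D_j$ go to $U_{j+1}$. So $U_j$ is visited at least three times as often as $U_{j+1}$, which gives $T\ge3^\ell$ and i).

For ii), take an integer $b\ge3$, and let $\ell=ab-1$ and $|U_j|=2^{b-\lceil j/a\rceil}$. Then

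$$\sum_{i\ge j}|U_i|\le2a|U_j|,\qquad |W_j|\ge|U_j|,\qquad n\le3a2^b.$$

Thus $(2hn)^{1/(4h)}\le2^{3ab/2}\le 3^{\ell+1}$. To check the expansion, let $\emptyset\ne Z\ne E$.

If $Z$ misses $U_1$, take the least $j$ for which $Z$ meets $D_j$. Then $U_j\subseteq\partial Z$ and $|Z|\le\sum_{i\ge j}|D_i|\le6a|U_j|$.

If $Z$ meets $U_1$, then $Y=E\setminus(Z\cup\partial Z)$ lies in $U_1\cup\dots\cup U_\ell$. When $Y\neq\emptyset$, take the least $j$ for which $Y$ meets $U_j$. Then $Z$ misses $W_j$, so $W_j\subseteq\partial Z$ and $|Y|\le2a|U_j|\le2a|\partial Z|$. Whether or not $Y$ is empty, $n-|Z|\le(2a+1)|\partial Z|$. □

## 3. Boundaries in the usual neighborhoods

Many solution spaces are built by $m$ successive decisions, with the property that two alternatives for a decision can be exchanged by one move. We express this by nested partitions, as in the work of Maurey (1979) and Schechtman (1982) on concentration of measure.

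**A3.** There are a finite set $\Omega$, a map $\pi:\Omega\to E$ taking every value in $E$ equally often, and partitions $\mathcal P_0,\dots,\mathcal P_m$ of $\Omega$ with the following properties.

- $\mathcal P_0=\{\Omega\}$, each partition refines the preceding one, and $\mathcal P_m$ consists of singletons. The cells of $\mathcal P_i$ inside a cell of $\mathcal P_{i-1}$ are called its *children*.
- Between any two children of the same cell there is a bijection $f$ such that, for every $\omega$, the solutions $\pi(\omega)$ and $\pi(f(\omega))$ are equal or are neighbors.

Each neighborhood below satisfies A1 and A3. In each case $\Omega$ consists of sequences of length $m$, and a cell of $\mathcal P_i$ fixes the first $i$ entries. We describe $f$ from the child with $i$th entry $a$ to the child with $i$th entry $b$.

1. *Vectors of $m$ variables, each with at least two values, where a move gives one variable any other value.* Take $\Omega=E$, and let $f$ replace the $i$th entry by $b$.
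2. *Permutations of $m$ items, where a move swaps any two items.* Take $\Omega=E$, and let $f$ interchange $a$ and $b$.
3. *Subsets of size $m$ of a set of size $v\ge2m$, where a move exchanges a member for a nonmember.* Let $\Omega$ consist of the sequences of $m$ distinct elements, and let $\pi$ forget the order. Let $f$ interchange the symbols $a$ and $b$ wherever they occur.
4. *Undirected tours of $m\ge4$ cities, with 2-opt moves.* Let $\Omega$ consist of the orderings of the cities, and let $\pi$ close an ordering into a tour. Let $f$ reverse the stretch from $a$ to $b$.

Put $q=n^{1/m}$. In cases 1 and 3 we have $q\ge2$, and in cases 2 and 4 we have $q\to\infty$ as $m\to\infty$.

The next lemma adapts the martingale method of Maurey and Schechtman to the boundary reached in one move. Related inequalities are known for particular graphs; see Harper (1966) for the cube and Christofides et al. (2013) for case 3. We need a form that covers all four cases and all set sizes.

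**Lemma 2.** *Assume A1 and A3. For nonempty $Z\subseteq E$ put $p=|Z|/n$, $t=\ln(1/p)$ and $g=|\partial Z|/|Z|$. Then:*

i) *$1+g\ge e^{t/m}$. In particular, A2 holds.*

ii) *If $p\le1/2$, then $g\ge\frac1{20}\sqrt{t/m}$.*

**Proof:** Let $\mu$ be the uniform measure on $\Omega$. For a cell $P$, let $z(P)$ and $b(P)$ be the fractions of its points that $\pi$ maps into $Z$ and $\partial Z$. Let $z^*(P)$ be the largest value of $z$ on a child of $P$. The bijections of A3 carry points over $Z$ to points over $Z\cup\partial Z$. This gives the first inequality below, and averaging gives the second:

$$z(P')+b(P')\ge z^*(P)\ \text{ for every child } P' \text{ of } P,\qquad z(P)+b(P)\ge z^*(P).\tag{1}$$

i) Choose $\omega$ uniformly in $\pi^{-1}(Z)$, and let $P_i$ be its cell in $\mathcal P_i$. A cell $P\in\mathcal P_i$ occurs with probability $\mu(P)z(P)/p$. By (1), the ratio $z^*(P_i)/z(P_i)$ therefore has mean at most $1+g$. Since $z(P_0)=p$ and $z(P_m)=1$, Jensen's inequality gives

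$$t=\sum_{i=0}^{m-1}\mathbb E\ln\frac{z(P_{i+1})}{z(P_i)}\le m\ln(1+g).$$

ii) Put $\eta=2g$, which is positive by i). Call a child $P'$ of $P$ *low* if $z(P')<(1-\eta)z(P)$. Descend from $\Omega$ along every branch, and stop at the first cell $P$ that is low, or has $z(P)=0$, or belongs to $\mathcal P_m$, or has $z^*(P)>(1+\eta)z(P)$.

The terminal cells partition $\Omega$. By (1), each of them has $z\in\{0,1\}$ or $b\ge\eta z$. Let $\alpha$ be the total measure of the terminal cells with $z=1$. Then $p\le\alpha+gp/\eta$, so $\alpha\ge p/2$.

Let $\psi(u)=u\ln u-u+1$, with $\psi(0)=1$. We have $0\le\psi(u)\le(u-1)^2$ for $u\ge0$. Since $z(P)$ is the average of $z$ over the children of $P$, telescoping $z\ln z$ gives

$$p\sum_{P\text{ terminal}}\mu(P)\,\psi\!\left(\frac{z(P)}p\right)=\sum_{(P,P')}\mu(P')\,z(P)\,\psi\!\left(\frac{z(P')}{z(P)}\right),\tag{2}$$

where $(P,P')$ runs over the parent–child pairs of the descent.

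If $P'$ is not low, the argument of $\psi$ on the right is within $\eta$ of 1. These pairs contribute at most $\eta^2p$ at each of the $m$ levels. If $P'$ is low, then $\psi(u)\le1-u$ and (1) bound its contribution by $\mu(P')b(P')$. The low cells of the descent are disjoint, so they contribute at most $gp$ in total.

The left side of (2) is at least $\alpha p\,\psi(1/p)=\alpha(t-1+e^{-t})$, and $t-1+e^{-t}\ge t/4$ for $t\ge\ln2$. Hence

$$t\le32mg^2+8g.$$

If $g<\frac1{20}\sqrt{t/m}$, the right side is less than $0.08\,t+0.4\sqrt t<t$, a contradiction. □

For the cube we also use the theorem of Harper (1966): among subsets of $\{0,1\}^m$ of a given size, $|Z\cup\partial Z|$ is minimized by a set lying between two Hamming balls of consecutive radii about the origin. We record a consequence, together with a routine estimate for random graphs.

**Lemma 3.** i) *In $\{0,1\}^m$ with single flips, let $|Z|$ be at most the size of a ball of radius $R<m$. Then $|Z\cup\partial Z|\ge\frac{m-R}{R+1}|Z|$.*

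ii) *Let $G_N$ be the undirected random graph $G(n,d/n)$ with $28\ln n\le d\le n$. With probability tending to 1, every $Z$ satisfies $|Z\cup\partial Z|\ge\min(d|Z|/100,\ 3n/4)$.*

**Proof:** i) By Harper's theorem we may assume that all vectors of $Z$ have weight at most $R$. Counting edges shows that any $s$ vectors of weight $i$ have at least $s(m-i)/(i+1)$ neighbors of weight $i+1$. Sum over $i\le R$.

ii) Fix $Z\neq\emptyset$. Put $u=d|Z|/n$, $\tau=2+u$ and $a=\min(u/100,3/4)$. The vertices lie in $Z\cup\partial Z$ independently, each with probability at least $1-e^{-u}$. Also $e^{-u}+(1-e^{-u})e^{-\tau}\le e^{-u}(1+u/7)\le e^{-6u/7}$. Markov's inequality for $\exp(-\tau|Z\cup\partial Z|)$, with $\tau a\le0.77u$, gives

$$\Pr\bigl(|Z\cup\partial Z|<an\bigr)\le e^{n(\tau a-6u/7)}\le e^{-nu/14}\le n^{-2|Z|}.$$

The sum of these bounds over all nonempty $Z$ tends to 0. □

## 4. Running time of CTS algorithm

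Throughout this section we assume A2 and fix one execution of CTS. A *segment* is a finite, possibly empty, sequence $\sigma$ of consecutive terms of the trajectory. Its length $|\sigma|$ is its number of terms. A term is *new in $\sigma$* if the same solution does not occur earlier in $\sigma$.

We use only one property of the algorithm, the same one that underlies the earlier bounds.

**Lemma 4.** *If a term $x$ of $\sigma$, other than the last, has a neighbor that does not occur in $\sigma$, then the next term is new in $\sigma$.*

**Proof:** When the search leaves $x$, that neighbor is either unvisited or was last visited before $\sigma$ began. So *Step 2* cannot select a solution that has already occurred in $\sigma$. □

Define an increasing sequence by

$$k_0=1,\qquad k_{j+1}=k_j+\lceil\beta(k_j)/2\rceil.$$

Since $1\le\beta(k)\le n-k$, it reaches $n$. Let $\rho$ be the index with $k_\rho=n$. The central step is to show that this number, which depends only on the graph, controls the search.

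**Lemma 5.** $T\le2^\rho$.

**Proof:** Let $L(k)$ be the supremum of the lengths of segments that omit at least $k$ solutions, so that $L(n)=0$. Fix $k<n$ and put $a=\lceil\beta(k)/2\rceil$. We claim that

$$L(k)\le2L(k+a)+1.$$

Let $\sigma$ omit a set $Z$ of size $k$, and note that $|\partial Z|\ge2a-1$. If $\sigma$ has fewer than $a$ new terms, it omits at least $a$ members of $\partial Z$, so $|\sigma|\le L(k+a)$.

Otherwise write $\sigma=\sigma_1\sigma_2$, where $\sigma_2$ begins at the $a$th new term of $\sigma$ counted from the end. Then $\sigma_1$ omits $Z$ and the last $a$ new solutions, so $|\sigma_1|\le L(k+a)$.

By Lemma 4, each nonfinal term of $\sigma_2$ that lies in $\partial Z$ is followed by a term new in $\sigma$. Only $a-1$ new terms come after the first term of $\sigma_2$. Hence $\sigma_2$, with its last term deleted, contains at most $a-1$ members of $\partial Z$. It therefore omits $Z$ and at least $a$ members of $\partial Z$. Thus $|\sigma_2|\le L(k+a)+1$, and the claim follows.

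Iterating the claim gives $L(1)+1\le2^\rho$. Until the algorithm stops, its trajectory omits a solution, so $T\le L(1)+1$. □

Using only $\beta\ge1$, Lemma 5 gives $T\le2^{n-1}$, the order obtained by Glover and Hanafi (2002). To do better we estimate $\rho$. Call an index $j<\rho$ *early* if $k_j\le n/2$, and *late* otherwise. Put

$$s_j=\min(k_j,n-k_j),\qquad t_j=\ln(n/s_j)\ge\ln 2.$$

Suppose that A1 holds and that $|Z\cup\partial Z|\ge\lambda|Z|$ whenever $|Z|\le s_j$, where $\lambda\ge1$. Then

$$k_{j+1}\ge\frac{1+\lambda}2\,s_j\quad(j\text{ early}),\qquad n-k_{j+1}\le\frac{1+1/\lambda}2\,s_j\quad(j\text{ late}).\tag{3}$$

The first inequality is immediate. For the second, choose $Z$ attaining $\beta(k_j)$ and put $Y=E\setminus(Z\cup\partial Z)$. By A1 the set $Y\cup\partial Y$ is disjoint from $Z$, so $\lambda|Y|\le|Y\cup\partial Y|\le s_j$. It remains to note that $n-k_{j+1}\le(s_j+|Y|)/2$.

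We now combine (3) with the estimates of Section 3.

**Lemma 6.** *Assume A1 and A3, and let $q=n^{1/m}$. With absolute implied constants:*

i) *For $0<\delta\le2$, the number of indices with $t_j\le\delta m$ is $O(m\sqrt\delta)$.*

ii) $\rho\le\log_2n+m\ln(1+\ln q)+O(m)$.

iii) *For $\{0,1\}^m$ with single flips, $\rho\le2.42\,m$ when $m$ is large enough.*

**Proof:** i) If $t_j\le2m$, then by Lemma 2 ii) we may apply (3) with $\lambda=1+\varepsilon$, where $\varepsilon=\frac1{20}\sqrt{t_j/m}<0.1$. When $j$ and $j+1$ are of the same kind, this gives $|t_{j+1}-t_j|\ge\varepsilon/3$. So for $u\le2m$, at most $1+30\sqrt{2um}$ indices of each kind have $t_j\in(u/2,u]$. There are none if $u<\ln2$, so the number is always $O(\sqrt{um})$. Sum over $u=\delta m,\ \delta m/2,\dots$

ii) By i), it suffices to count the indices with $t_j>2m$. By Lemma 2 i) we may take $\lambda=e^{t_j/m}$ in (3). For consecutive early indices this gives

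$$t_{j+1}-m\ln2\le(1-1/m)(t_j-m\ln2).$$

The quantity $t_j-m\ln2$ starts below $m\ln q$, and it exceeds $m$ as long as $t_j>2m$. Hence at most $1+m\ln(1+\ln q)$ early indices have $t_j>2m$.

Suppose that $J\ge1$ late indices have $t_j>2m$. They are consecutive, and from one to the next

$$s_{j+1}\le\tfrac12s_j\exp\bigl(e^{-t_j/m}\bigr).$$

In particular $t_j$ grows by at least $\ln2-e^{-2}>1/2$ at each step. The sum of $e^{-t_j/m}$ over these indices is thus at most $\sum_{i\ge0}e^{-i/(2m)}\le2m+1$. Since every $s_j\ge1$, we get $1\le n2^{-(J-1)}e^{2m+1}$, that is, $J\le\log_2n+O(m)$.

iii) For $0<r<1/2$ put

$$H(r)=-r\ln r-(1-r)\ln(1-r),\qquad A(r)=-\ln(2r),\qquad B(r)=\ln(2-2r),$$

and let $H(0)=0$. Note that $H'=A+B$.

Fix $r$. By Stirling's formula, a ball of radius $(r+o(1))m$ has at least $e^{mH(r)}$ points. So if $s_j\le e^{mH(r)}$, Lemma 3 i) allows $\lambda=(1-r)/r-o(1)$ in (3). From $j$ to the next index of the same kind, $\ln s_j$ then changes by at least $A(r)-o(1)$ if $j$ is early, and by at least $B(r)-o(1)$ if $j$ is late.

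Fix $0=r_0<r_1<\dots<r_K<1/2$. Count the indices with $H(r_{i-1})\le\frac1m\ln s_j\le H(r_i)$ by this estimate, and the remaining ones by i). We obtain

$$\limsup_{m\to\infty}\frac\rho m\le\sum_{i=1}^K\bigl(H(r_i)-H(r_{i-1})\bigr)\left(\frac1{A(r_i)}+\frac1{B(r_i)}\right)+O\!\left(\sqrt{\ln2-H(r_K)}\right).$$

The function $1/A+1/B$ extends continuously to $[0,r_K]$. Refining the partition and then letting $r_K\to1/2$ gives

$$\limsup_{m\to\infty}\frac\rho m\le\int_0^{1/2}\left(2+\frac AB+\frac BA\right)dr.$$

Put $y=2r$. The inequalities $2x/(2+x)\le\ln(1+x)\le x$ for $x\geq 0$ give $B\le1-y$ and $1/B\le1/(1-y)+1/2$. The integral is therefore at most

$$1+\frac12\int_0^1\left(\frac{-\ln y}{1-y}+\frac{-\ln y}2+\frac{1-y}{-\ln y}\right)dy=1+\frac12\left(\frac{\pi^2}6+\frac12+\ln2\right)<2.42.\qquad\square$$

When boundaries are very small, a different cut of the trajectory is more effective. Define the *interior* of $S\subseteq E$ by $I(S)=\{x\in S:N(x)\subseteq S\}$. By A2, $I(S)\ne S$ whenever $\emptyset\ne S\ne E$. For $i\ge0$, let $F(i)-n$ be the greatest length of a segment contained in some set $S\ne E$ with $|I(S)|\le i$. Put $F(-1)=n$ and $\varphi=(1+\sqrt5)/2$.

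**Lemma 7.** *For $i\ge0$ we have $F(i)\le n\varphi^{i+2}$. If A1 holds, then $F(i)\le3n2^{i/2}$.*

**Proof:** Let $\sigma$ lie in $S\ne E$, and put $I=I(S)$. We argue by induction on $i$, so we may assume $|I|=i$. By Lemma 4, every term that follows a term of $S\setminus I$ is new in $\sigma$. A run of terms in $S\setminus I$ thus has no repetition, and its length is at most $n-1$. This gives $F(0)\le2n$ and disposes of the segments that avoid $I$.

Otherwise write $\sigma=\sigma_1\sigma_2\sigma_3$, where $\sigma_2$ is the last maximal run of terms in $I$. Then $|\sigma_3|\le n-1$. The first term $w$ of $\sigma_2$ is new in $\sigma$, so $\sigma_1$ lies in $S\setminus\{w\}$. Moreover,

$$I(S\setminus\{w\})=I\setminus(\{w\}\cup\partial\{w\}).\tag{4}$$

If $I$ meets $\partial\{w\}$, then $|\sigma_1|\le F(i-2)-n$ by (4). Also $|\sigma_2|\le F(i-1)-n$, because $\sigma_2$ lies in $I$.

If $I$ misses $\partial\{w\}$, then $|\sigma_1|\le F(i-1)-n$. In this case $\sigma_2$ cannot return to $w$. After its first term it lies in $I\setminus\{w\}$, so $|\sigma_2|\le1+F(i-2)-n$.

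In both cases $|\sigma|+n\le F(i-1)+F(i-2)$. This proves the first bound. It also gives $F(1)\le3n$, $F(2)\le5n$ and $F(3)\le8n$, which proves the second bound for $i\le3$.

Now assume A1 and $i\ge4$. Let $C$ be the component that contains $\sigma_2$ in the graph induced on $I$.

If $\sigma_1$ avoids $C$, it lies in $S\setminus C$, whose interior has at most $i-|C|$ elements. By induction and convexity,

$$|\sigma|+n\le F(i-|C|)+F(|C|-1)\le3n\bigl(2^{(i-1)/2}+1\bigr)\le3n2^{i/2}.$$

If $\sigma_1$ meets $C$, let $w'$ be its last term in $C$. Then $w'\ne w$, since $w$ is new. The last term of $\sigma_1$ is outside $I$, so $w'$ has a neighbor outside $C$. By A1, $w$ has one too, namely the last term of $\sigma_1$. Hence $|I(C)|\le i-2$, and $|\sigma_2|\le F(i-2)-n$.

Furthermore, $C$ is connected and has at least two elements, so it meets $\partial\{w\}$. By (4), $|\sigma_1|\le F(i-2)-n$. Therefore $|\sigma|+n\le2F(i-2)\le3n2^{i/2}$. □

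We can now state the main result.

**Theorem.** *Let $n=|E|\ge2$ and assume A2. For every initial solution and every choice among unvisited neighbors, CTS explores $E$ in a number $T$ of iterations that satisfies the following bounds.*

i) *$T\le n\varphi^n$, where $\varphi=(1+\sqrt5)/2$. If A1 holds, then $T\le\frac32n\,2^{n/2}$.*

ii) *If A1 and A3 hold and $q=n^{1/m}$, then*
$$T\le n\,\bigl(C_0(1+\ln q)\bigr)^m$$
*for an absolute constant $C_0$. In particular, $T\le n^{O(1)}$ for all four neighborhoods listed in Section 3, and $T=n^{1+o(1)}$ for swaps and for 2-opt.*

iii) *For $E=\{0,1\}^m$ with single flips, $T=O(n^{2.42})$.*

iv) *If $N$ has expansion at least $h$, where $1/n\le h\le1$, then $T\le(2hn)^{4/h}$. If asymmetric neighborhoods are allowed, the constant 4 cannot be replaced by one below $1/4$.*

v) *If $G_N=G(n,d/n)$ with $28\ln n\le d\le n$, then with probability tending to 1, A2 holds and every execution has $T\le n^{1+O(1/\ln d)}$. This bound is $O(n)$ when $d\ge n^\varepsilon$ for a fixed $\varepsilon>0$.*

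**Proof:** i) The first $T-1$ terms lie in $E\setminus\{x^T\}$, whose interior has at most $n-2$ elements. So $T\le F(n-2)$, and Lemma 7 applies.

ii) and iii) Combine Lemmas 5 and 6. For the last assertions of ii), note that $C_0(1+\ln q)$ is at most $q^{O(1)}$ for $q\ge2$, and is $q^{o(1)}$ as $q\to\infty$. Also $T\ge n$ always.

iv) At most $2/h$ indices have $s_j\le1/h$. The others have $1/h<s_j\le n/2$. Between consecutive early indices, $\ln s_j$ grows by at least $\ln(1+h/2)\ge0.4h$. Between consecutive late indices it falls by at least $h/2$. Hence

$$\rho\le\frac2h+2+\frac{4.5\ln(hn)}h\le\frac{4+4\log_2(hn)}h,$$

and Lemma 5 gives the bound. The statement about the constant follows from Lemma 1 ii).

v) Suppose that the conclusion of Lemma 3 ii) holds, and put $\lambda=d/100$, which exceeds 3 for large $n$. Then no component has at most $n/2$ vertices, so A2 holds.

An early index with $\lambda k_j\le3n/4$ satisfies (3). Any other early index satisfies $k_{j+1}\ge k_j/2+3n/8$, so there are at most two of these. For a late index, the set $Y$ in the proof of (3) has $|Y\cup\partial Y|<n/2$. Thus $|Y\cup\partial Y|\ge\lambda|Y|$, and (3) holds again. Consequently

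$$\rho\le4+\frac{\ln n}{\ln\frac{1+\lambda}2}+\frac{\ln n}{\ln\frac{2\lambda}{1+\lambda}}=\bigl(1+O(1/\ln d)\bigr)\log_2n,$$

and Lemma 5 completes the proof. □

## 5. Conclusion

The running time of CTS can be bounded through the vertex boundaries of the neighborhood graph, with no reference to its degrees. For zero-one vectors with flips and for subsets of fixed size with exchanges, the finiteness conjectured by Glover holds with a bound polynomial in the number of solutions. For swaps and 2-opt, the average solution is visited only $n^{o(1)}$ times. Since $n$ is usually exponential in the size of the instance, these results measure the overhead of the recency rule relative to complete enumeration.

Some constants remain undetermined. Under A2 alone, the base of the worst-case exponential lies between $3^{1/3}\approx1.442$ and $\varphi\approx1.618$. Under A1 and A2 it is greater than 1 (Akash et al., 2017) and at most $\sqrt2\approx1.414$. Symmetry therefore strictly lowers the base, although neither exact value is established here. For the cube, the best exponent of $n$ lies between 1 and 2.42. Finally, our examples for part iv) of the theorem are asymmetric, and we do not know whether symmetric ones exist over the same range of $h$.
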